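# The Capacity of Standard Probabilistic Sparse Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard probabilistic sparse coding model combines independent Laplace latents with a linear Gaussian observation model. When it is trained with many latents, a large share of the prior scales can shrink to zero. We show that such a collapse occurs at the global optimum of the exact likelihood, which we determine in a high-dimensional limit. The data are $D$-dimensional superpositions of $K\asymp D^2/k$ random features, of which $k$ are active on average. The model may have any number $H\ge K$ of latents, and all its parameters are optimized. For noiseless data we prove: (A) if $K\le D^2/(4k)$, all but a vanishing fraction of the features are learned, each by its own latent; (B) beyond this threshold the learned fraction is $1-\sqrt{1-D^2/(4kK)}$, so the number of learned features *decreases* towards $D^2/(8k)$, however large $H$ is; and (C) the maximal log-likelihood per dimension has a closed form, and the learned noise variance tends to zero. Gaussian noise in the data changes the formulas but not these phenomena. The results also describe the optimum of the entropy-based ELBO with unrestricted variational distributions.

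## 1 INTRODUCTION AND RELATED WORK

A sparse code explains a data vector $x\in\mathbb R^D$ by a few out of many features. The usual probabilistic model for this purpose (Olshausen and Field, 1996; Lewicki and Sejnowski, 2000) reads, in the parameterization of Velychko et al. (2024),

$$p_\Theta(z)=\prod_{h=1}^H\frac1{2\lambda_h}e^{-|z_h|/\lambda_h},\qquad p_\Theta(x\mid z)=\mathcal N(x\mid\tilde Wz,\sigma^2I).\tag{1}$$

Here $\tilde W$ has unit columns and $\Theta=(\lambda,\tilde W,\sigma^2)$. In the limit of infinite data, the aim of learning is to maximize

$$\mathcal L(\Theta)=\mathbb E_x\log\int p_\Theta(x\mid z)\,p_\Theta(z)\,dz.\tag{2}$$

In practice one maximizes a variational lower bound (ELBO). Velychko et al. showed that, once $\lambda$ and $\sigma^2$ are optimal, the ELBO for any variational distributions $q_x$ equals

$$\mathbb E_x\mathcal H[q_x(z)]-\mathcal H[p_\Theta(z)]-\mathcal H[p_\Theta(x\mid z)],\tag{3}$$

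and that this entropy sum is analytic for Gaussian $q_x$. Unlike an $l_1$-objective, it has no sparsity weight to tune. Since the scales are learned, the objective itself decides how many latents are used.

What it decides has been open. With $H=400$ and $D=256$, Velychko et al. found more than 200 scales near zero and read this as a sign of posterior collapse. Berkes et al. (2007) asked how overcomplete a sparse code should be, and found only modest overcompleteness for a Student-t prior. Both findings are numerical. For a Gaussian prior the optimum of the likelihood is known (Tipping and Bishop, 1999), which allowed Lucas et al. (2019) to trace collapse in linear VAEs to the likelihood. We know of no corresponding result for an overcomplete sparse model.

Existing recovery theory concerns other objectives or square dictionaries. For $l_1$-objectives, a local optimum lies at or near the true overcomplete dictionary (Geng et al., 2011; Gribonval et al., 2015), and Dorrell (2026) derives structural conditions on optimal dictionaries. Global results exist for a volume criterion (Hu and Huang, 2023) and under hard sparsity constraints (Peng et al., 2026). Phases of partial and full representation have been studied in toy autoencoders (Elhage et al., 2022; Guo et al., 2026). Closest to our question is the theorem of Samworth and Yuan (2012): in square noiseless ICA, maximizing the likelihood over log-concave source densities preserves the true unmixing matrix.

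We here find the asymptotic value of Eq. (2) and the structure of all its near-maximizers for overcomplete sparse data. There is a sharp capacity, beyond which the Laplace model discards features. It does so although the features remain identifiable from the data distribution (Eriksson and Koivunen, 2004).

## 2 A CAPACITY LAW FOR SPARSE CODING

### 2.1 Data and Scaling

Fix $\rho>0$ and $\sigma_0\ge0$. Let $D\to\infty$, and let both $k$ and $D/k$ grow faster than every power of $\log D$. For example, $k=D^a$ is allowed for every $0<a<1$. Put

$$K=\lceil\rho D^2/k\rceil,\qquad\varepsilon=k/K,\qquad R=\sqrt{D/k},\qquad w=1+\sigma_0^2.$$

The features are the columns $v_j$ of a matrix $V\in\mathbb R^{D\times K}$ with independent $\mathcal N(0,1/D)$ entries. Given $V$, the data are

$$x=RVs+\sigma_0g,\tag{4}$$

where $g\sim\mathcal N(0,I)$ and the $s_j$ are independent, equal to $\pm1$ with probability $\varepsilon/2$ each and to $0$ otherwise. The data variance per dimension is asymptotically $w$. The expectation in Eq. (2) is over $(s,g)$, so $\mathcal L$ depends on $V$. "With high probability" (w.h.p.) means with probability tending to one over $V$.

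The number $H\ge K$ of latents is arbitrary. We write $A=\tilde W\operatorname{diag}(\lambda)$, with columns $a_h$, and $\Sigma=\sigma^2I+2AA^{\mathrm T}$ for the model covariance.

### 2.2 Maximal Likelihood and Learned Features

Let $\rho_c=1/(4+8\sigma_0^2)$, and define

$$\begin{aligned}\rho\le\rho_c:&\qquad\eta=1,&&u_*=\rho+\sigma_0^2+\sqrt{\rho^2+2\rho\sigma_0^2},\\ \rho\ge\rho_c:&\qquad\eta=w-\sqrt{w^2-1/(4\rho)},&&u_*=w-\eta/2.\end{aligned}\tag{5}$$

Put $\alpha_*=(2\rho\eta u_*)^{-1/2}$ and $\lambda_*=\alpha_*u_*/R$. For $\rho\ge\rho_c$ one has $\alpha_*=2$.

**Theorem 1 (Maximal likelihood).** *W.h.p., $\frac1D\sup_\Theta\mathcal L(\Theta)=-F_*(\rho)+O(1/\log D)$, where*

$$F_*(\rho)=\frac12\log(2\pi u_*)+\frac{w-\eta(1-1/\alpha_*)^2}{2u_*}.$$

*Proof sketch.* The lower bound is attained by giving $\eta K$ features one latent each. For the upper bound we replace the latents of small scale by Gaussians. We then bound $\log p_\Theta(x)$ by a tangent plane of the resulting log-density, taken at a shrunken version of $x$. The total variance of the latents limits how much shrinking is needed. Appendix D contains the full proof. ∎

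**Theorem 2 (Capacity law).** *Let $\hat\Theta$ be any measurable function of $V$ with $\mathcal L(\hat\Theta)\ge\sup\mathcal L-O(D/\log D)$ w.h.p. Let $P$ project onto the eigenvectors of $\hat\Sigma$ with eigenvalues at most $2w$. Then w.h.p.:*

1. *$\hat\sigma^2=o(1)$, and all but $o(D)$ eigenvalues of $\hat\Sigma$ equal $u_*+o(1)$. In particular, $P$ has rank $D-o(D)$.*
2. *There is a matrix $\Pi\in\{0,\pm1\}^{K\times H}$ with $(\eta+o(1))K$ nonzero entries, at most one in each row and each column, such that*

$$\|P\hat A-\lambda_*V\Pi\|_F^2=o(D).$$

*Proof sketch.* Every inequality in the upper bound must be nearly tight. This fixes the covariance, the scales and the directions, and it prevents features from sharing a latent. Appendix E contains the full proof. ∎

For comparison, $\|\lambda_*V\Pi\|_F^2\sim u_*D/2$. So after $o(D)$ directions are discarded, $(\eta+o(1))K$ columns agree with distinct scaled features up to sign and vanishing relative error. All other latents together carry a vanishing share of the variance. Even the true observation noise is attributed to the latents.

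For $\rho\ge\rho_c$ the number of learned features is $(1+o(1))D^2/(8ku_*)$. Without noise it falls from $D^2/(4k)$ at the threshold to $D^2/(8k)$ as $\rho\to\infty$. For example, $\rho=1/2$ gives $\eta\approx0.29$.

### 2.3 Relation to Entropy-Based ELBOs and $l_1$-Sparse Coding

Every ELBO is at most $\mathcal L$, with equality for exact posteriors. Theorem 1 therefore bounds Eq. (3) for every variational family. For unrestricted $q_x$, Theorem 1 gives the supremum of Eq. (3) and Theorem 2 describes its near-maximizers.

The constants have a simple informal explanation. Together, $\eta K$ latents of scale $\lambda$ act like Gaussian noise of variance $u=2\lambda^2\eta K/D$. Against this noise, an active feature is soft-thresholded at $u/\lambda$, as in $l_1$-sparse coding. Let $\alpha=R\lambda/u$ be the ratio of amplitude to threshold. A latent gains likelihood in proportion to $(1-1/\alpha)_+^2$ and uses variance in proportion to $\alpha^2$. The best ratio is at $\alpha=2$, and the capacity is reached when the variance no longer suffices to give every feature this value.

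## 3 BOUNDS ON THE EXACT LIKELIHOOD

The two inequalities of this section hold for all parameters. We allow a general noise covariance $N\succ0$ in place of $\sigma^2I$. The Laplace distribution is a Gaussian scale mixture (Andrews and Mallows, 1974), so

$$p(x)=\mathbb E_\omega\,\mathcal N(x\mid0,\Sigma(\omega)),\qquad\Sigma(\omega)=N+2\sum_h\omega_ha_ha_h^{\mathrm T},\tag{6}$$

with independent standard exponential $\omega_h$ and $\Sigma=\mathbb E\Sigma(\omega)$.

Split the columns arbitrarily into *short* ones $A_0$ and *long* ones $A_1$. The *background* is the law of $A_1\xi+\mathcal N(0,S)$, where $\xi$ is standard Laplace and $S=N+2A_0A_0^{\mathrm T}$. Its log-density $f$ is even. It is concave because marginals of log-concave functions are log-concave (Prékopa, 1973). Under the background posterior, $y=S^{-1}(x-A_1\xi)$ has mean $-\nabla f(x)$ and covariance $S^{-1}+\nabla^2f(x)$. Hence

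$$0\preceq-\nabla^2f\preceq S^{-1},\qquad\operatorname{Cov}[y\mid x]\preceq S^{-1}.\tag{7}$$

### 3.1 A Tangent Bound

**Lemma 1 (Tangent bound).** *Let $x'\in\mathbb R^D$, and suppose $\beta_h:=\langle a_h,\nabla f(x')\rangle^2+a_h^{\mathrm T}S^{-1}a_h<1$ for all short $h$. Then for all $x$, with an absolute constant $C$,*

$$\log p(x)\le f(x')+\langle\nabla f(x'),x-x'\rangle+C\sum_{h\text{ short}}\frac{\beta_h^2}{1-\beta_h}.$$

*Proof.* All sums and products run over short $h$. Let

$$G(x,S')=\log\mathbb E_\xi\exp\big(-\tfrac12(x-A_1\xi)^{\mathrm T}S'^{-1}(x-A_1\xi)\big).$$

The map $(r,S')\mapsto r^{\mathrm T}S'^{-1}r$ is jointly convex, so $G$ is jointly concave by Prékopa's theorem. Put $S(\omega)=N+2\sum\omega_ha_ha_h^{\mathrm T}$. The tangent plane at $(x',S)$ gives

$$G(x,S(\omega))\le G(x',S)+\langle\nabla f(x'),x-x'\rangle+\sum(\omega_h-1)\beta_h',$$

where $\beta'_h=\mathbb E[\langle a_h,y\rangle^2\mid x']\le\beta_h$ by Eq. (7).

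Insert this into $p(x)=\mathbb E_\omega\det(2\pi S(\omega))^{-1/2}e^{G(x,S(\omega))}$. The weight $e^{(\omega_h-1)\beta_h'}$ yields a factor $e^{-\beta'_h}/(1-\beta'_h)\le e^{\beta_h^2/(1-\beta_h)}$. It also replaces $\omega_h$ by $\omega_h/(1-\beta_h')$, which only increases the determinant. It remains to show that

$$\mathbb E\det(2\pi S(\omega))^{-1/2}\le\det(2\pi S)^{-1/2}e^{C\sum c_h^2},\qquad c_h=2a_h^{\mathrm T}S^{-1}a_h\le\min(1,2\beta_h).$$

After a linear change of variables, $S=I$. By Fourier inversion the left side is

$$(2\pi)^{-D}\int e^{-y^{\mathrm T}Ny/2}\prod(1+\langle a_h,y\rangle^2)^{-1}dy.$$

The geometric Brascamp–Lieb inequality (Ball, 1989) states that $\int\prod_if_i(\langle e_i,y\rangle)^{c_i}dy\le\prod_i(\int f_i)^{c_i}$ for $f_i\ge0$ and unit vectors with $\sum c_ie_ie_i^{\mathrm T}=I$. Apply it to the eigenvectors of $N$, with $f_i(r)=e^{-r^2/2}$, together with the directions of the $a_h$, with $f_h(r)=(1+c_hr^2/2)^{-1/c_h}$. The weights sum to $D$, and for $0<c\le1$,

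$$\int(1+cr^2/2)^{-1/c}dr=\sqrt{2\pi/c}\;\frac{\Gamma(1/c-1/2)}{\Gamma(1/c)}\le\sqrt{2\pi}\,e^{Cc}.\qquad∎$$

### 3.2 An Entropy Bound for the Background

For $g\sim\mathcal N(0,I)$ let $\Psi(t)=\mathbb Ef(\sqrt t\,g)$ and $J(t)=-\mathbb E\nabla^2f(\sqrt t\,g)$. Then $\Psi'=-\frac12\operatorname{tr}J$. The next lemma uses the convexity of scale mixtures in the squared argument, which also underlies the variational bound of Girolami (2001).

**Lemma 2 (Entropy bound).** *For $t>0$ and $u=D/\operatorname{tr}J(t)$, the quantity $\Delta=-\frac D2\log(2\pi u)-\frac{Dt}{2u}-\Psi(t)$ satisfies*

$$\Delta\ge0\qquad\text{and}\qquad\Delta\ge\tfrac12\log\det(S/u)+\tfrac18\operatorname{tr}(I-\Sigma^{-1}S).$$

*Proof.* By Eq. (6) for the background, $e^{f(\sqrt tg)}$ is a mixture of exponentials in $t$. So $\Psi$ is convex, and $\Psi(t)\le\Psi(t')+(t'-t)D/(2u)$ for all $t'\ge0$. The first claim follows from $t'=u$ and Gibbs' inequality $\Psi(u)\le-\frac D2\log(2\pi eu)$.

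For the second claim take $t'=0$. We have

$$e^{\Psi(0)}=\det(2\pi S)^{-1/2}\,\mathbb E\det(I+Y(\omega))^{-1/2},\qquad Y(\omega)=2\sum_{h\text{ long}}\omega_hS^{-1/2}a_ha_h^{\mathrm T}S^{-1/2}.$$

Put $Y'=Y(\min(\omega,1))$ and $c_h=2a_h^{\mathrm T}\Sigma^{-1}a_h\le1$. Then

$$\log\det(I+Y(\omega))\ge\operatorname{tr}Y'(I+Y')^{-1}\ge\operatorname{tr}Y'(I+Y(\mathbf 1))^{-1}=\sum_{h\text{ long}}c_h\min(\omega_h,1).$$

Finally, $\mathbb Ee^{-c_h\min(\omega_h,1)/2}\le e^{-c_h/8}$ and $\sum_{h\text{ long}}c_h=\operatorname{tr}(I-\Sigma^{-1}S)$. ∎

## 4 DISCUSSION

Theorems 1 and 2 determine how overcomplete a code the standard model learns from the data in Eq. (4). Below the capacity, maximum likelihood selects the right number of features without a tuned penalty and without splitting or merging them, up to a vanishing fraction. Above it, collapse is a property of the model, and it persists with exact inference, unlimited data and global optimization. The cause is that a single Laplace scale sets both the tail and the variance of a latent.

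The results are asymptotic, and we make no numerical claim about image patches. They assume random features with equal amplitudes and frequencies, and they provide no optimization algorithm. For Gaussian variational distributions we bound the ELBO but do not locate its maximizers. Finding the capacity of that analytic objective, and the capacity of heavier-tailed priors, are natural next steps.

# Supplementary Materials

**Organization of the Appendix.** Appendix A collects standard facts. Appendix B reduces the problem to well-conditioned models whose background is independent of the features. Appendix C studies the points $x'$ at which Lemma 1 is applied. Appendices D and E prove the theorems.

## A CONVENTIONS AND STANDARD FACTS

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Constants may depend on $\rho$, $\sigma_0$ and the tolerance in Theorem 2. Set

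$$\ell=\log D,\qquad\delta=\ell^{-48},\qquad\kappa=\min(k,D/k)^{-1/100}.$$

The symbol $\tilde O$ hides fixed powers of $\ell$, and hence of $1/\delta$. Thus $\tilde O(\kappa^c)=o(1/\ell)$ for every $c>0$. We will often use

$$\max(1/k,R^{-2})=\kappa^{100},\qquad\varepsilon R^2=D/K\asymp R^{-2},\qquad\varepsilon K/D=R^{-2}.$$

An event in $(s,g)$ holds *overwhelmingly* if it fails with probability at most $e^{-c\ell^2}$. Polynomially many such events can be intersected.

We use three properties of the standard Gaussian measure $\gamma$:

- An $L$-Lipschitz function deviates from its mean by more than $r$ with probability at most $2e^{-r^2/(2L^2)}$.
- The $r$-neighborhood of a set of measure at least $1/2$ has measure at least $1-e^{-r^2/2}$.
- Every measure $\mu$ can be coupled with $\gamma$ at mean squared distance at most $2D_{\rm KL}(\mu\|\gamma)$ (Talagrand, 1996).

The singular value bounds for Gaussian matrices and the Hanson–Wright inequality (Vershynin, 2018), with union bounds, show that w.h.p.:

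- **(V1)** $\|V_U\|^2\le2+C|U|\ell/D$ for every set $U$ of columns.
- **(V2)** $\|\frac Dn\sum_{j\le n}v_jv_j^{\mathrm T}-I\|=O(1/R)$ for $n=K$ and $n=\lfloor\eta K\rfloor$.
- **(V3)** $v_i^{\mathrm T}Jv_j=\mathbf 1_{i=j}\operatorname{tr}J/D+\tilde O(D^{-1/2})$ for all $i,j$, and for all $J$ in any fixed, polynomially large family of matrices of norm $\tilde O(1)$.

**Lemma 3 (Sparse sums).** *Let vectors $y_j$ satisfy $|y_j|\le r$ and $\varepsilon\sum|y_j|^2\le r^2$. Let $\tilde s$ arise from $s$ by zeroing coordinates according to a rule that depends only on the support of $s$. Then $|\sum\tilde s_jy_j|\le\ell^2r$ overwhelmingly.*

*Proof.* The variable $Y=\sum|s_j||y_j|^2/r^2$ has $\mathbb Ee^Y\le e^2$, so $Y\le\ell^2$ overwhelmingly. Given the support, the signs are independent. Now use $\mathbb P(|\sum\pm y_j|>a)\le2\exp(-a^2/(2\sum|y_j|^2))$ (Pinelis, 1994). ∎

## B REDUCTION TO REGULAR MODELS

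Call a model of the form (6) *regular* if:

- $\delta I\preceq N\preceq\Sigma\preceq3\delta^{-4}I$;
- the short columns have $|a_h|\le\delta^{-4}/R$, and there are $O(\delta^4K)$ long columns;
- the entries of $A_1$ and $S$ are multiples of $D^{-20}$.

There are at most $\exp O(\delta^4KD\ell)$ regular backgrounds $(A_1,S)$. For a regular model, Eq. (6) and Jensen's inequality give

$$|\log p(x)|=\tilde O(D+|x|^2),\qquad|\nabla\log p(x)|\le|x|/\delta,\tag{8}$$

and the same holds for $f$.

**Lemma 4 (Regularization).** *Assume (V1) and (V2). Then $\sup\mathcal L<\infty$. If $\mathcal L(\Theta)\ge-O(D)$, there is a regular model with likelihood at least $\mathcal L(\Theta)-O(D/\ell)$. Up to rounding, its columns and noise covariance are*

$$TA\quad\text{and}\quad T(\sigma^2I+\delta\Sigma+\delta I)T,\qquad T=(I+\delta^4\Sigma)^{-1/2}.\tag{9}$$

*Proof.* **Step 1: $\operatorname{tr}\Sigma^{-1/2}\le\ell^5D$.** Let $b_h=\Sigma^{-1/2}a_h$, so that $|b_h|^2\le1/2$ and $\sum|b_h|^2\le D/2$. If $n$ features satisfy $R|\langle b_h,v_j\rangle|>\ell$, then (V1) gives $n\ell^2\le R^2|b_h|^2(2+Cn\ell/D)$. Hence $n\le3R^2|b_h|^2/\ell^2$. Over all $h$ these features form a set $U$ of size $O(K/\ell^2)$. Put $\tilde x=R\sum_{j\notin U}s_jv_j$. By (V1) and (V2), $\mathbb E\tilde xx^{\mathrm T}\succeq(1-o(1))I$.

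By Lemma 3, overwhelmingly $|\tilde x|\le D$ and $|\langle b_h,\tilde x\rangle|\le\ell^3$ for all $h$. The union bound is needed only for the at most $D^3$ columns with $|b_h|>1/D$. Apply Lemma 1 with all columns short. Take $x'=\ell^{-4}\Sigma^{1/2}\tilde x$ on this event and $x'=0$ otherwise. Then $\beta_h\le3/4$ and $\sum\beta_h\le D+|\tilde x|^2$. If $r_i$ are the eigenvalues of $\Sigma^{-1/2}$, we obtain

$$\mathcal L(\Theta)\le CD+\sum_i\Big(\log r_i-\frac{r_i}{2\ell^4}\Big)\le CD\log\ell-\frac{\operatorname{tr}\Sigma^{-1/2}}{4\ell^4}.$$

This proves the claim and the finiteness of the supremum.

**Step 2: the posterior of $\omega$.** Given $x$ and the other coordinates, $\omega_h$ has density proportional to $e^{-\omega}(1+a\omega)^{-1/2}e^{b\omega/(1+a\omega)}$ with $a,b\ge0$. Its ratio to the Gamma$(1/2)$ density is increasing, so $\mathbb P(\omega_h<\tau\mid x)\le2\sqrt\tau$.

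Let $\Omega=\Sigma^{1/2}\Sigma(\omega)^{-1}\Sigma^{1/2}$. For $\tau\le1$ we have $\Omega^{-1}\succeq\tau(I-2\sum_{\omega_h<\tau}b_hb_h^{\mathrm T})$. So $\Omega$ has at most $4\sum_{\omega_h<\tau}|b_h|^2$ eigenvalues above $2/\tau$. This number has posterior mean at most $4D\sqrt\tau$. Integration gives $\mathbb E[\operatorname{tr}\Omega^{1/4}\mid x]=O(D)$.

**Step 3: the model (9).** For two scale mixtures $p$ and $p'$, Jensen's inequality under the posterior of $p$ gives

$$\log\frac{p(x)}{p'(x)}\le\mathbb E\Big[\log\frac{\mathcal N(x\mid0,\Sigma(\omega))}{\mathcal N(x\mid0,\Sigma'(\omega))}\,\Big|\,x\Big].\tag{10}$$

Here $\Sigma'(\omega)=T\Sigma_1T$ with $\Sigma_1=\Sigma(\omega)+\delta\Sigma+\delta I$. Since $\|\Sigma^{-1/2}(T^{-1}-I)\|\le\delta^2$,

$$x^{\mathrm T}\Sigma'(\omega)^{-1}x\le\big(|\Sigma_1^{-1/2}x|+\delta^{3/2}|x|\big)^2\le x^{\mathrm T}\Sigma(\omega)^{-1}x+3\delta|x|^2.$$

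For $X,Y\succeq0$, expansion in exterior powers gives $\det(I+XY)\le\det(I+X)\det(I+Y)$. Together with $\det T\le1$ and $\log(1+a)\le4a^{1/4}$, this yields

$$\log\frac{\det\Sigma'(\omega)}{\det\Sigma(\omega)}\le\log\det\big(I+\delta(I+\Sigma^{-1})\Omega\big)\le4\delta^{1/8}\big(\operatorname{tr}(I+\Sigma^{-1})^{1/4}+\operatorname{tr}\Omega^{1/4}\big).$$

By Steps 1 and 2, the loss in likelihood is $O(D/\ell)$. The new noise covariance is at least $\delta I$, and the new total covariance is at most $2\delta^{-4}I$. So at most $\delta^4DR^2=O(\delta^4K)$ columns are longer than $\delta^{-4}/R$. Declare these long.

**Step 4: rounding.** Round $A_1$ to the grid. Move $S$ to the grid by adding to $N$ a positive semidefinite matrix of norm at most $2D^{-19}$. This changes $\Sigma(\omega)$ by $\tilde O(D^{-19})(1+\sum_{h\text{ long}}\omega_h)$ in norm. The Gaussian log-density changes by at most $\tilde O(D+|x|^2)$ times that amount.

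By Eq. (8), which does not need the grid condition, the posterior of $\omega$ has KL-divergence $\tilde O(D+|x|^2)$ from its prior. The variational formula for the KL-divergence gives $\mathbb E[\omega_h\mid x]\le2D_{\rm KL}+2\log2$. As $K=O(D^2)$, the loss in Eq. (10) has expectation $o(1)$. ∎

The next lemma follows the idea that an output with little information about its input behaves as if independent of it (cf. Xu and Raginsky, 2017).

**Lemma 5 (Decoupling).** *Let a regular model depend measurably on $V$. There is a copy $V'$ of $V$, independent of the background, such that w.h.p. $\|V-V'\|_F^2\le\delta^3K$ and the likelihoods under $V$ and $V'$ differ by $O(D/\ell)$.*

*Proof.* Conditioned on a background of probability $q$, the law of $V$ has KL-divergence $\log(1/q)$ from its unconditional law. Apply Talagrand's coupling for each background. Then $V'$ is independent of the background, and

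$$\mathbb E\|V-V'\|_F^2\le\tfrac2D\,O(\delta^4KD\ell)=o(\delta^3K).$$

Markov's inequality gives the first claim. It implies $\mathbb E_s|R(V-V')s|^2\le\delta^3D$, so by Eq. (8) the likelihoods differ by $O(\sqrt\delta D)$. ∎

## C TEST POINTS

Fix a regular background, independent of $V$, and let $t_0=\delta^{11}$. Stein's identity gives $\sqrt tJ(t)=-\mathbb E[\nabla f(\sqrt tg)g^{\mathrm T}]$. By Bessel's inequality and Eq. (7),

$$\|J(t)-J(t')\|_F=\tilde O(\sqrt D\,|t-t'|)\qquad(t\ge t_0,\ t'\ge0).\tag{11}$$

A grid argument therefore gives (V3) for $I$ and for all $J(t)$ with $t\in[t_0,w]$ simultaneously.

A *scheme* consists of two objects:

- a matrix $M\in(\kappa\mathbb Z)^{K\times K}$ whose rows and columns have $l_1$-norm at most 3;
- a graph on the features with at most $K\kappa^{-5}$ edges.

We have $\|M\|\le3$, and each column $m_j$ has at most $3/\kappa$ nonzero entries. There are $\exp\tilde O(K\kappa^{-5})$ schemes.

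Given a scheme, obtain $\tilde s$ from $s$ by zeroing every coordinate that has an active neighbor in the graph. With the same $g$ as in Eq. (4), put

$$z=RM\tilde s,\qquad x'=Vz+\sigma_0g,\qquad t_s=\sigma_0^2+|z|^2/D.$$

Then $\mathbb Ezz^{\mathrm T}\preceq9(D/K)I$ and $\mathbb E|s-\tilde s|^2\le2\varepsilon\kappa^{-5}k$. A quadratic form in $s$ with bounded operator norm has variance $O(k)$. Consequently,

$$\mathbb E\big|t_s-\sigma_0^2-\|M\|_F^2/K\big|+\mathbb E\big|R\langle z,s\rangle/D-\operatorname{tr}M/K\big|\le\kappa^2.\tag{12}$$

Under (V1) and (V2), Lemma 3 shows that $|x|$ and $|x'|$ are $\tilde O(\sqrt D)$, both overwhelmingly and in $L^4$.

**Lemma 6 (Uniform Gaussian behavior).** *W.h.p. the following hold for all schemes and all $t\in[t_0,w]$.*

*(a) If $|t-\sigma_0^2-\|M\|_F^2/K|\le6\kappa$, then*

$$\mathbb E_{s,g}\big[f(x')+\langle\nabla f(x'),x-x'\rangle\big]=\Psi(t)-\operatorname{tr}J(t)\,\frac{\operatorname{tr}M-\|M\|_F^2}K+\tilde O(\kappa D).$$

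*(b) Let $n_t(x)=\nabla f(x)+J(t)x$. For every unit vector $b$,*

$$\mathbb P_{s,g}\big(|t_s-t|\le7\kappa,\ |\langle b,n_t(x')\rangle|>\kappa^{1/4}R\big)\le e^{-c\ell^2}.$$

*Proof of (a).* Call the left side $Y(V)$. Given $s$, the vectors $x'$ and $x-x'=V(Rs-z)$ are jointly Gaussian. Stein's identity gives

$$\mathbb E_VY=\mathbb E_s\big[\Psi(t_s)-\operatorname{tr}J(t_s)\,\langle z,Rs-z\rangle/D\big].$$

By Eqs. (11) and (12), this equals the right side of (a). Next,

$$\nabla Y=\mathbb E_{s,g}\big[R\nabla f(x')s^{\mathrm T}+\nabla^2f(x')V(Rs-z)z^{\mathrm T}\big].$$

For random vectors $y,z$ one has $\|\mathbb Eyz^{\mathrm T}\|_F^2\le\mathbb E|y|^2\,\|\mathbb Ezz^{\mathrm T}\|$. So $Y$ is $\tilde O(D/\sqrt K)$-Lipschitz on the ball $\|V\|_F^2\le2K$. The complement of this ball has probability at most $e^{-cKD}$, and $Y$ grows at most quadratically. We may therefore compose $Y$ with the projection onto the ball. Gaussian concentration and a union bound over schemes give $|Y-\mathbb E_VY|=\tilde O(\sqrt{D\kappa^{-5}})\le\kappa D$. ∎

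*Proof of (b).* It suffices to treat $b$ and $t$ in nets of mesh $D^{-2}$, with $8\kappa$ and $\frac12\kappa^{1/4}R$ in place of $7\kappa$ and $\kappa^{1/4}R$. Call $s$ *typical* if $|t_s-t|\le8\kappa$. The map $n_t$ is odd and $\delta^{-1}$-Lipschitz.

Let $U$ be a set of at most $\ell^2$ features. Let $q(U)$ be the probability of the event in question, given that all features in $U$ are active. Let $U'$ be the union of the supports of the $m_j$ with $j\in U$, so $|U'|\le3\ell^2/\kappa$.

**Step 1: conditional means.** Fix a typical $s$. Let $\zeta$ be the restriction of $z$ to $U'$, and let $r=|\zeta|^2/D=\tilde O(1/(\kappa k))$. Averaging over $g$ and over the columns of $V$ outside $U'$ gives

$$\mu(s):=\mathbb E[n_t(x')\mid V_{U'}]=\mathbb E_g\,n_t\big(V\zeta+\sqrt{t_s-r}\,g\big).$$

Expand $n_t$ in Hermite polynomials for $\mathcal N(0,t_sI)$. The constant term vanishes, and the linear term is $(J(t)-J(t_s))x$. Conditioning on $V\zeta$ multiplies the squared norm of the degree-$i$ term by $(r/t_s)^i$. Hence

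$$\mathbb E_V|\mu(s)|^2\le r\|J(t)-J(t_s)\|_F^2+\tilde O(r^2D)=\tilde O(\kappa R^2).$$

Also, $|\mu(s)|$ is a $\tilde O(\sqrt r)$-Lipschitz function of a standard Gaussian vector, and $(\zeta,t_s,t)$ takes only $\exp\tilde O(1/\kappa)$ values. So w.h.p. $|\mu(s)|=\tilde O(\sqrt\kappa R)$ for all schemes, all $t$ and $U$, and all typical $s$.

**Step 2: a nearby good matrix.** Fix the scheme, $b$, $t$, $U$ and $V_{U'}$. Call a value of the remaining columns *good* if

$$\mathbb P_{s,g}\big(s\text{ typical},\ |\langle b,n_t(x')-\mu(s)\rangle|>\kappa R\ \big|\ U\text{ active}\big)\le e^{-\ell^2}.$$

Gaussian concentration for each $s$, followed by Markov's inequality, shows that good values have probability at least $1/2$. Therefore, except with probability $e^{-K\kappa^{-6}/2}$,

$$V=V^\circ+E,\qquad V^\circ\text{ good},\qquad E_{U'}=0,\qquad\|E\|_F^2\le K\kappa^{-6}/D.$$

By a union bound, w.h.p. such a decomposition exists for every scheme and every $b$, $t$ and $U$.

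**Step 3: recursion.** We have $Em_j=0$ for $j\in U$, and $\varepsilon\sum_j|Em_j|^2\le9\kappa^{-6}R^{-2}\le9\kappa^{94}$. So $U^+=\{j:|Em_j|>\kappa\}$ is disjoint from $U$, and $\varepsilon|U^+|\le1/e$.

By Lemma 3, $|\sum_{j\notin U^+}\tilde s_jEm_j|\le\ell^2\kappa$ overwhelmingly, also given that $U$ is active. If no feature in $U^+$ is active, this means $|Ez|\le\ell^2\kappa R$. For typical $s$, Step 1 and the goodness of $V^\circ$ then give $|\langle b,n_t(x')\rangle|=\tilde O(\sqrt\kappa R)$, outside an event of conditional probability $e^{-\ell^2}$. Thus

$$q(U)\le e^{-c\ell^2}+\sum_{j\in U^+}\varepsilon\,q(U\cup\{j\})\le e^{-c\ell^2}+e^{-1}\max_{j\notin U}q(U\cup\{j\}).$$

Iterating from $U=\emptyset$ gives $q(\emptyset)\le2e^{-c\ell^2}+e^{-\ell^2}$. ∎

## D PROOF OF THEOREM 1

### D.1 A Scalar Problem

Let $\varphi(a)=(1-a^{-1/2})_+^2$, with $\varphi(0)=0$. Its least concave majorant $\bar\varphi$ equals $a/16$ on $[0,4]$ and $\varphi$ on $[4,\infty)$. The function $\bar\varphi$ is continuously differentiable with positive derivative, and it is strictly concave on $[4,\infty)$. Define

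$$F(u,\rho)=\frac12\log(2\pi u)+\frac{w-\bar\varphi(1/(2\rho u))}{2u}.$$

With $u_0=1/(8\rho)$,

$$2u^2\,\partial_uF=\begin{cases}u-\sigma_0^2-\sqrt{2\rho u},&u\le u_0,\\ u-w+1/(16\rho u),&u\ge u_0.\end{cases}$$

At $u_0$ both expressions equal $u_0-\sigma_0^2-\frac12$, which is nonnegative exactly when $\rho\le\rho_c$. In that case the first expression has its only positive zero in $(0,u_0]$. The second is positive beyond $u_0$, because $u_0\ge w/2$. If $\rho>\rho_c$, the derivative is negative up to the larger root of $u^2-wu+1/(16\rho)$ and positive afterwards.

In both cases the unique minimizer is the $u_*$ of Eq. (5), and $u_*\le w$. Writing $a_*=1/(2\rho u_*)$, substitution gives

$$\alpha_*^2=\max(4,a_*),\qquad\eta\alpha_*^2=a_*,\qquad\eta\varphi(\alpha_*^2)=\bar\varphi(a_*).$$

Hence $F_*(\rho)=\min_uF(u,\rho)$. By the envelope theorem, $F_*$ has a continuous positive derivative.

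### D.2 Lower Bound

Take $a_j=\lambda_*v_j$ for $j\le\eta K$, let the other scales tend to zero, and take $\sigma^2=1/\ell$. By (V2), $\|\Sigma-u_*I\|=O(1/\ell)$. The matrix $Y=\Sigma(\omega)-\Sigma$ has mean zero and $\|\mathbb EY^2\|=O(R^{-2})$. The identity

$$\Sigma(\omega)^{-1}=\Sigma^{-1}-\Sigma^{-1}Y\Sigma^{-1}+\Sigma^{-1}Y\Sigma(\omega)^{-1}Y\Sigma^{-1}$$

gives $\|\mathbb E\Sigma(\omega)^{-1}-\Sigma^{-1}\|=O(\ell/R^2)$. Jensen's inequality in Eq. (6) and concavity of $\log\det$ then yield

$$\log p(y)\ge-\frac D2\log(2\pi u_*)-\frac{|y|^2}{2u_*}-O\Big(\frac{D+|y|^2}\ell\Big).$$

Shifting the Laplace variables by $\nu$ shows that $p(x)\ge e^{-|\nu|_1}p(x-A\nu)$. Choose $\nu_j=(1-1/\alpha_*)Rs_j/\lambda_*$ for $j\le\eta K$. Up to errors $O(D/\ell)$,

$$\mathbb E|x-A\nu|^2=D\Big(w-\eta+\frac\eta{\alpha_*^2}\Big),\qquad\mathbb E|\nu|_1=\frac{D\eta(1-1/\alpha_*)}{\alpha_*u_*}.$$

Together these give $\sup\mathcal L\ge-DF_*(\rho)-O(D/\ell)$.

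### D.3 Upper Bound

Let $\hat\Theta$ be as in Theorem 2. Such a measurable choice exists, since $\mathcal L$ is continuous and w.h.p. bounded above. Apply Lemmas 4 and 5, using a fixed regular model on the exceptional event. From now on, symbols without hats refer to the regular model, and $V$ denotes the decoupled copy. We work on the event where (V1)–(V3) and Lemma 6 hold. These statements are uniform, so the short columns may depend on $V$ in any way.

**Step 1: the shrinkage.** For $t\in[t_0,w]$ and short $h$, let

$$X_{hj}=\frac{R\,a_h^{\mathrm T}J(t)v_j}{1-1/\ell}.$$

Let $\mathcal M(t)$ be the set of $K\times K$ matrices $M$ whose rows and columns have $l_1$-norm at most 3 and for which all entries of $XM$ lie in $[-1,1]$. This set is compact and convex. Let $M(t)$ be its closest point to $I$ in Frobenius norm.

For each $r<1$ we have $r\mathcal M(t)\subset\mathcal M(t')$ when $t$ and $t'$ are close. So the sets vary continuously, and so does $M(t)$. Since $|X_{hj}|\le4\delta^{-5}$, the set $\mathcal M(t)$ contains both $0$ and $\sqrt{t_0}I$. This gives $t_0\le\|M(t)\|_F^2/K\le1$. By the intermediate value theorem there is a $t$ with

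$$t=\sigma_0^2+\|M(t)\|_F^2/K.$$

Fix this $t$. Write $J=J(t)$, $u=D/\operatorname{tr}J$ and $d=\|I-M(t)\|_F^2/K$.

**Step 2: the scheme.** Obtain $M$ by rounding the entries of $M(t)$ towards zero to multiples of $\kappa$. The quantity $\|M\|_F^2/K$ changes by at most $6\kappa$, and $\operatorname{tr}M/K$ by at most $\kappa$. By (V3), each $Vm_j$ changes by $O(\sqrt\kappa)$. So $B_{hj}=R\,a_h^{\mathrm T}JVm_j$ satisfies

$$|B_{hj}|\le1-1/\ell+\tilde O(\sqrt\kappa).$$

Let $Q_h=\{j:|B_{hj}|>\kappa\}$. By (V1),

$$|Q_h|\kappa^2\le9|RJa_h|^2\Big(2+\frac{3C|Q_h|\ell}{\kappa D}\Big).$$

Hence $|Q_h|=\tilde O(R^2|a_h|^2\kappa^{-2})=\tilde O(\kappa^{-2})$ and $\sum_h|Q_h|=\tilde O(K\kappa^{-2})$. Join two features if they lie in a common $Q_h$. This graph has $\tilde O(K\kappa^{-4})$ edges, so it forms a scheme with $M$. By construction, $\tilde s$ has at most one nonzero entry in each $Q_h$.

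**Step 3: the remainder in Lemma 1.** We have

$$-\langle a_h,\nabla f(x')\rangle=\sum_{j\in Q_h}B_{hj}\tilde s_j+\sum_{j\notin Q_h}B_{hj}\tilde s_j+\sigma_0\langle a_h,Jg\rangle-\langle a_h,n_t(x')\rangle.$$

Overwhelmingly, the last three terms are small:

- The second is $\tilde O(\kappa)$ by Lemma 3, since $\varepsilon\sum_jB_{hj}^2=\tilde O(R^{-2})$.
- The third is $\tilde O(1/R)$.
- The fourth is $\tilde O(\kappa^{1/4})$ by Lemma 6(b), unless $|t_s-t|>7\kappa$. By Eq. (12), that exception has probability at most $\kappa$.

Only $\tilde O(D^5)$ columns have $|a_h|>D^{-2}$, and all others have $\beta_h\le\kappa$ whenever $|x'|\le D$. So with probability $1-O(\kappa)$, every short $h$ has $\beta_h\le1-1/\ell$, and $\beta_h=\tilde O(\sqrt\kappa)$ unless $Q_h$ contains an active feature.

The expected number of $h$ for which $Q_h$ contains an active feature is at most $\varepsilon\sum|Q_h|\le\kappa D$. Also $\sum\beta_h=\tilde O(D+|x'|^2)$. The remainder in Lemma 1 therefore contributes $\tilde O(\sqrt\kappa D)$ in expectation. By Eq. (8) and Cauchy–Schwarz, so does the exceptional event. Lemma 6(a) and the definition of $\Delta$ in Lemma 2 now give

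$$\frac{\mathcal L(\hat\Theta)}D\le-\frac12\log(2\pi u)-\frac{w-d}{2u}-\frac\Delta D+O(1/\ell).\tag{13}$$

**Step 4: the variance budget.** By Eq. (7),

$$\theta:=\frac2D\operatorname{tr}(JA_0A_0^{\mathrm T})\le\frac1D\operatorname{tr}(JS)\le1.$$

Put $\rho'=\rho(1-1/\ell)^2/\theta$, which may be infinite. By (V1), each row of $X$ has $\tilde O(1)$ entries of modulus above $1/4$. By (V3), the corresponding vectors $J^{1/2}v_j$ have Gram matrix $I/u+\tilde O(D^{-1/2})$. Apply Bessel's inequality to $J^{1/2}a_h$ and sum over $h$:

$$\frac1K\sum_{h,j}X_{hj}^2\,\mathbf 1_{|X_{hj}|>1/4}\le\frac1{2\rho'u}+\tilde O(D^{-1/2}).\tag{14}$$

Let $\alpha_j=\max_h|X_{hj}|$ if this exceeds 1, and $\alpha_j=0$ otherwise. The diagonal matrix with entries $1/\max(1,\alpha_j)$ lies in $\mathcal M(t)$. Therefore

$$d\le\frac1K\sum_j\varphi(\alpha_j^2)\le\bar\varphi\Big(\frac1K\sum_j\alpha_j^2\Big)\le\bar\varphi\Big(\frac1{2\rho'u}\Big)+\tilde O(D^{-1/2}).\tag{15}$$

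Since $u\ge\delta$, Eq. (13) becomes

$$\mathcal L(\hat\Theta)/D\le-F(u,\rho')-\Delta/D+O(1/\ell).\tag{16}$$

Here $\Delta\ge0$ and $\rho'\ge\rho(1-1/\ell)^2$. The right side is thus at most $-F_*(\rho)+O(1/\ell)$. ∎

## E PROOF OF THEOREM 2

We continue in the setting of Appendix D.3. Compare Eq. (16) with the lower bound of Appendix D.2. Because $F_*'>0$ and the minimizer $u_*$ is unique,

$$\theta=1-O(1/\ell),\qquad\Delta=O(D/\ell),\qquad u\to u_*.$$

By Eq. (13), every term in Eq. (15) then tends to $\bar\varphi(a_*)$. In particular, $\frac1K\sum\alpha_j^2\to a_*$.

**Step 1: the number of learned features.** Subtract $\varphi$ from the tangent line of $\bar\varphi$ at $a_*$. The difference is nonnegative and grows linearly. It vanishes only at $a_*$ if $a_*>4$, and only at $0$ and $4$ otherwise. Its average over the $\alpha_j^2$ tends to zero. So the empirical distribution of the $\alpha_j^2$ converges, together with its mean, to the distribution with mass $\eta$ at $\alpha_*^2$ and mass $1-\eta$ at $0$.

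Hence there is a set $\mathcal F$ of $(\eta+o(1))K$ features on which $\alpha_j=\alpha_*+o(1)$ uniformly. For $j\in\mathcal F$ let $h(j)$ attain $\max_h|X_{hj}|$. The entries $X_{h(j)j}$ exhaust the budget in Eq. (14) up to $o(1)$. So only $o(K)$ other entries of $X$ exceed $1/4$ in modulus. Delete from $\mathcal F$ the features whose columns contain such an entry.

**Step 2: features do not share latents.** Suppose $\mathcal F$ contains $n$ disjoint pairs $\{i,j\}$ with $h(i)=h(j)$. For each pair, with common latent $h$, modify columns $i$ and $j$ of the diagonal matrix used in Eq. (15). Replace them by the projections of the unit vectors $e_i$ and $e_j$ onto

$$\{m\in\operatorname{span}(e_i,e_j):|(Xm)_h|\le1\}.$$

The new columns have Euclidean norm at most 1. All other entries of $X$ in columns $i$ and $j$ are at most $1/4$ in modulus, so the new matrix still lies in $\mathcal M(t)$. The squared distance of column $j$ from $e_j$ falls from $\varphi(\alpha_j^2)$ to

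$$\frac{(\alpha_j-1)^2}{\alpha_i^2+\alpha_j^2}=\tfrac12\varphi(\alpha_*^2)+o(1).$$

The first inequality in Eq. (15) is asymptotically tight, so $n=o(K)$. After $o(K)$ further deletions, $h(\cdot)$ is injective on $\mathcal F$.

Set $\Pi_{j,h(j)}=\operatorname{sign}X_{h(j)j}$ for $j\in\mathcal F$, and set all other entries to zero. Pad $A_0$ with zeros in the positions of the long columns. We have $\lambda_*\alpha_*/R=\lambda_*^2/u_*$ and $\lambda_*^2|\mathcal F|/u_*\sim D/2$. With (V3), this gives

$$\|J^{1/2}(A_0-\lambda_*V\Pi)\|_F^2=\frac{\theta D}2-\frac{2\lambda_*\alpha_*|\mathcal F|}R+\frac{\lambda_*^2|\mathcal F|}{u_*}+o(D)=o(D).\tag{17}$$

**Step 3: isotropy.** The eigenvalues of $S^{1/2}JS^{1/2}$ lie in $[0,1]$ and sum to at least $\theta D$. So $J\succeq(1-\ell^{-1/2})S^{-1}$, as quadratic forms, on a subspace of codimension $m=O(D/\sqrt\ell)$.

Let $\mu_1\ge\dots\ge\mu_D$ be the eigenvalues of $uS^{-1}$. By the min-max principle, the $i$-th largest eigenvalue of $uJ$ is at least $(1-\ell^{-1/2})\mu_{i+m}$. Since $\operatorname{tr}(uJ)=D$, it follows that $\sum_{i>m}\mu_i\le D+o(D)$. Also $\sum_{i\le m}\log\mu_i\le m\log(u/\delta)=o(D)$. The second bound of Lemma 2 now gives

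$$\sum_{i>m}(\mu_i-1-\log\mu_i)+\tfrac14\operatorname{tr}(I-\Sigma^{-1}S)\le o(D),$$

where all terms on the left are nonnegative.

Write $Y\approx Y'$ if all but $o(D)$ singular values of $Y-Y'$ are $o(1)$. We have shown that $S\approx u_*I$ and $\Sigma\approx S$, and hence $A_1\approx0$. We have also shown that all but $o(D)$ eigenvalues of $J$ exceed $1/(2u_*)$. So Eq. (17) gives $A_0\approx\lambda_*V\Pi$. Likewise, $\operatorname{tr}(JN)\le(1-\theta)D$ gives $N\approx0$.

**Step 4: the original parameters.** Up to rounding, $\Sigma$ arises from $\hat\Sigma$ by applying the map

$$v\mapsto\frac{(1+\delta)v+\delta}{1+\delta^4v}$$

to the eigenvalues. This map is increasing and tends to the identity on bounded sets. Therefore $\hat\Sigma\approx u_*I$. Since $u_*\le w$, the projector $P$ has rank $D-o(D)$. Moreover, $\|(T-I)P\|=o(1)$. From $\hat\sigma^2T^2\preceq N\approx0$ we obtain $\hat\sigma^2=o(1)$, which proves claim 1.

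Finally, $\|P\hat A\|=O(1)$ by the definition of $P$, so $P\hat A\approx T\hat A\approx\lambda_*V\Pi$. By (V2), $\|\lambda_*V\Pi\|=O(1)$ as well. The difference $P\hat A-\lambda_*V\Pi$ thus has bounded singular values, all but $o(D)$ of which are $o(1)$. Its squared Frobenius norm is therefore $o(D)$. By Lemma 5, returning from the decoupled copy to the original features changes $\lambda_*V\Pi$ by a matrix of squared Frobenius norm at most $\lambda_*^2\delta^3K=o(D)$. This proves claim 2. ∎
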